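# Feedback Cannot Restore Linear Speedup in Multi-Hierarchical Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the speedup available from $M$ workers when their gradients are aggregated over a hierarchy of bounded degree whose links carry $b$ bits per coordinate. The best possible speedup is $\Theta(M\min\{1,b/\log\log M\})$. The converse holds in every dimension for interactive protocols, which may use feedback, adaptive polling, shared randomness and joint coding of coordinates. It requires only that the number of messages be at most doubly exponential in $\sqrt{\log M}$. A one-pass scheme attains the bound. It follows that computing most coordinates of a majority vote takes $\Omega(\log\log M)$ bits per coordinate on some link, and that no one-bit method without private gradient history has linear speedup. The proof rests on a new normal approximation for the high-dimensional martingales generated by communication protocols.**

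***Index Terms*—Distributed optimization, hierarchical aggregation, majority vote, interactive communication, normal approximation.**

## I. Introduction

Large models are commonly trained by letting $M$ workers compute independent stochastic gradients of a loss $f:\mathbb R^d\to\mathbb R$. Averaging these gradients divides the noise variance by $M$, which is known as linear speedup. Because $d$ is large, one would like to keep this speedup while sending only a constant number of bits per coordinate.

In signSGD with majority vote [2], each worker sends the signs of its gradient and the server returns the signs of their sum. Yang *et al.* [1] call this method multi-hierarchical signSGD (MH-signSGD). They ask how it behaves in the large-system regime $M\to\infty$, and use a normal approximation to argue for an error of order $1/\sqrt M$. They also advocate rules that use no gradient history. Their hierarchy has two tiers, so its server needs $M$ links. When each machine has a bounded number of links, the hierarchy must deepen as $M$ grows, and partial sums are compressed repeatedly. The resulting errors are a recognized difficulty in multi-hop all-reduce [3], [4]. This raises a basic question: can *any* protocol keep linear speedup in a deep hierarchy with $O(1)$ bits per coordinate?

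The published lower bounds that we know of do not answer it. Bounds for distributed estimation [5], [6] and cut-set bounds [7] are consistent with linear speedup at a constant rate. The distortion-accumulation bound of [8] allows interaction on trees, but it is designed for vanishing distortion. Its correction term makes it vacuous when the error is a constant fraction of the variance of a large sum. Streaming bounds for the coin problem [9] concern one pass along a line.

Interaction in high dimension creates two obstacles. First, feedback makes the estimates from different subtrees dependent, so their sum need not be close to Gaussian (Section III). Second, one bit can move a posterior mean by order $\sqrt d$: a node can describe a codeword up to sign and send the sign later. General Wasserstein central limit theorems for bounded vectors [10] also require more summands than dimensions. We overcome these obstacles and obtain the following results:

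- On every tree of bounded degree, interactive protocols with $b$ bits per coordinate have speedup $O(bM/\log\log M)$. The bound is uniform in $d$ and covers all independent sub-Gaussian inputs, including sign votes.
- A one-pass scheme built from standard components matches this bound. For methods without private gradient history, the optimal squared gradient norm on noisy quadratics after $K\to\infty$ iterations is therefore of order $\frac{\sigma^2}{MK}\max\{1,\frac{\log\log M}{b}\}$.
- We show that, after a small amount of extra information is revealed, the posterior means of a protocol can be coupled to a martingale with conditionally Gaussian increments. The relative error does not depend on $d$.

Section II gives the model, the algorithm and the main results. Section III works out two examples, and Section IV concludes. The appendices complete the proofs.

*Notation:* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $A_+$ for the positive part of a symmetric matrix. A random vector $X$ is *$a$-sub-Gaussian* if $\mathbb E e^{\langle\theta,X-\mathbb EX\rangle}\le e^{a\|\theta\|^2/2}$ for all $\theta$. This implies $\operatorname{Cov}X\preceq a\mathbf I$. Entropy $H$ and mutual information $I$ are in nats unless stated otherwise. The letters $c,C$ denote positive absolute constants.

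## II. Algorithm and Convergence Analysis

Section II-A describes the protocols and a one-pass algorithm. Section II-B states the results, and Section II-C presents the main arguments.

### A. Hierarchical Protocols and the One-Pass Algorithm

A network consists of a server, $M$ workers and any number of relays. Each node has private data, including private coins, and all nodes have shared randomness. The data of worker $m$ determine a vector $X_m\in\mathbb R^d$. Put $S=\sum_mX_m$.

A *protocol* is a fixed schedule of $N$ messages along links, in any order and in both directions. Each message takes countably many values. It is a function of the sender's data, the messages the sender has received, and the shared randomness. One possible value is silence, so adaptive polling is allowed. The *efficiency* of the protocol is

$$\mathcal E=\frac{1}{Md}\,\mathbb E\big\|\mathbb E[S\mid\text{everything known to the server}]\big\|^2,$$

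and its *speedup* is $M\mathcal E$. For standard Gaussian inputs, $\mathcal E$ is the fraction of the workers' Fisher information about their common mean that reaches the server.

For the algorithm, let $M=2^h$ with $h\ge2$. Place the workers at the leaves of a complete binary tree whose root is linked to the server. Let $\sigma^2>0$ bound the variance of a stochastic gradient.

We use the following variant of QSGD [11]. Given $y\in\mathbb R^r$, let $\nu=2^m\sigma/\sqrt M$, where $m\ge0$ is the least integer with $\nu\ge\|y\|$. Form $\mathcal Q(y)$ by rounding each coordinate, independently and without bias, to an adjacent multiple of $\nu/\sqrt{rh}$. Send $m$ and the $r$ resulting integers in an Elias prefix code.

**Algorithm 1** One-pass multi-hierarchical SGD.

1. **Input:** learning rates $\{\eta_k\}$, initial point $x_0$, integer $r\le d$, number of iterations $K$.
2. **for** $k=0,\dots,K-1$ **do**
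3. Draw a shared uniform set $\Omega$ of $r$ coordinates.
4. **On each worker:** restrict a stochastic gradient at $x_k$ to $\Omega$, apply $\mathcal Q$, and send the result up.
5. **On each relay:** average the two received vectors, apply $\mathcal Q$, and send the result up.
6. **On the server:** send the received vector $y$ down unchanged. All nodes set $\hat g_k=(d/r)y$, padded with zeros, and $x_{k+1}=x_k-\eta_k\hat g_k$.
7. **end for**

### B. Main Theoretical Results

Our converse uses four assumptions.

**Assumption 1** (Bounded Degree). *The network is a tree of maximum degree at most $\Delta$.*

**Assumption 2** (Rate $b\ge1$). *Given the shared randomness, the messages on each link have joint entropy at most $2bd$ bits.*

**Assumption 3** (Independent Inputs). *The nodes' private data and the shared randomness are mutually independent. Each $X_m$ is centered and $1$-sub-Gaussian.*

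**Assumption 4** (Number of Messages). $N\le\exp\big(\exp(\sqrt{\ln M})\big)$.

Assumption 2 allows an average of $bd$ prefix-coded bits in each direction, so MH-signSGD has $b=1$. Assumption 4 is automatic for large $M$ if messages have fixed positive lengths and both $bd$ and the number of links are quasi-polynomial in $M$.

**Theorem 1** (Speedup Limit for Interactive Protocols). *Under Assumptions 1–4, for every $d\ge1$ and every $M\ge M_0(\Delta)$,*

$$\mathcal E\le \frac{C\Delta\,b}{\ln\ln M}.$$

**Remark 1.** Linear speedup thus requires $b=\Omega(\log\log M)$, whatever the shape of the tree and whatever the code. Neither unbiasedness nor coordinate-wise processing is assumed.

The theorem applies directly to the aggregate used by MH-signSGD.

**Corollary 2** (Cost of Majority Vote). *Let the $X_m$ be uniform on $\{\pm1\}^d$, with $M\ge M_0(\Delta)$ odd. Under Assumptions 1–4, suppose the server computes an expected fraction of at least $9/10$ of the coordinates of $\operatorname{sign}(S)$ correctly. Then $b\ge c\ln\ln M/\Delta$.*

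Next we show that Theorem 1 has the right order. Put $\alpha=\min\{1,b/\ln(2h)\}$.

**Theorem 3** (Performance of Algorithm 1). *Suppose the stochastic gradients are independent, with mean $g$ and variance at most $\sigma^2$. Suppose also that $\|g\|\le G_0$ and $d\ge C\ln(M+G_0/\sigma)$. With $r=\lceil c\alpha d\rceil$, each iteration of Algorithm 1 has rate $b$, and*

$$\mathbb E\hat g=g,\qquad \mathbb E\|\hat g\|^2\le\frac C\alpha\Big(\|g\|^2+\frac{\sigma^2}{M}\Big).\tag{1}$$

*For centered inputs with identity covariance, its efficiency is at least $c\alpha$.*

To pass to optimization, say that an algorithm has *memory span* $J$ if its $K$ iterations are divided into windows of length $J$ with the following properties. In each window, every worker draws $J$ stochastic gradients at points of its choice. The nodes run a protocol that has rate $bJ$ and satisfies Assumption 4, for every objective and every past history. At the end of the window, all nodes except the server erase their private state. The server remembers everything and may publish its memory for free between windows.

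The case $J=1$ includes MH-signSGD with any momentum or learning-rate rule computed at the server. The case $J=K$ places no restriction on memory.

**Corollary 4** (Optimal Large-System Rate). *Let $f_\theta(x)=\frac12\|x-\theta\|^2$ with $\|\theta\|\le1$, and let the gradient noise be $\mathcal N(0,\sigma^2\mathbf I/d)$. Under Assumption 1 and for $M\ge M_0(\Delta)$, the server's output $\hat x$ in any algorithm with memory span $J$ satisfies*

$$\sup_\theta\mathbb E\|\nabla f_\theta(\hat x)\|^2\ge\Big(\pi^2+\frac{C\Delta bJ}{\ln\ln M}\cdot\frac{MK}{\sigma^2}\Big)^{-1}.$$

*Conversely, if $d\ge C\ln(M+2/\sigma)$, then Algorithm 1, with projection onto the unit ball and suitable learning rates, satisfies*

$$\limsup_{K\to\infty}K\sup_\theta\mathbb E\|\nabla f_\theta(x_K)\|^2\le \frac{C\sigma^2}{\alpha M}.$$

**Remark 2.** The uncompressed problem already has asymptotic risk $\sigma^2/(MK)$. Hence the two bounds determine the optimal order for $J=1$. More generally, linear speedup requires $bJ=\Omega(\log\log M)$. The corollary does not exclude linear speedup for long runs with persistent private memory, such as error feedback [12].

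Theorem 1 follows from a bound for arbitrary networks. For a set $u$ of nodes, called a *cell*, let $n_u$ be its number of workers and $S_u$ the sum of their vectors. Let $\Pi_u$ list all messages entering or leaving $u$.

**Proposition 5** (Nested Cuts). *Let Assumption 3 hold, let $p\ge3$ be an integer, and let $\Lambda\ge p^{2p^2}\ln(3N)$. Let $\mathcal P_0,\dots,\mathcal P_{p^2}$ partition the non-server nodes into cells with $n_u\ge1$. Suppose that:*

*(a) every $w\in\mathcal P_j$ with $j<p^2$ lies in a cell $u\in\mathcal P_{j+1}$ with $n_u\ge\Lambda n_w$;*

*(b) $\sum_{u\in\mathcal P_j}\frac{n_u}{M}H(\Pi_u\mid\text{shared randomness})\le\beta d$ for every $j$.*

*Then*

$$\mathcal E\le\frac{16\beta}{\ln p}+Cp^{-1/8}.$$

### C. Proofs of the Main Results

*Outline for Proposition 5.* We first let each cell reveal extra variables, called hints, for the analysis only. They keep its posterior sub-Gaussian at all times and carry very little information.

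We then find a level with two properties. Its cells lose almost nothing when they combine the estimates of much smaller cells. Moreover, sibling cells accumulate almost the same normalized conditional covariance. The second property means that one sibling predicts the covariance of the others, although a typical cell has almost no influence on that sibling.

At this level, a martingale normal approximation shows that each cell's estimate is conditionally Gaussian up to a squared error $O(d/\sqrt p)$. Describing a Gaussian this accurately costs $\Omega(\ln p)$ nats per significant direction, so only $O(\beta d/\ln p)$ such directions can survive. Appendices A and B give the full proof.

*Proof of Theorem 1.* Take $p=\lfloor(\ln M)^{1/5}\rfloor$, $\Lambda=\lceil p^{2p^2}\ln(3N)\rceil$ and $m_j=((\Delta+1)\Lambda)^j$. Assumption 4 gives $\ln\Lambda=O(\sqrt{\ln M})$, so $m_{p^2}\le M$ for large $M$.

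A tree of degree at most $\Delta$ with at least $m$ workers can be divided into connected pieces having between $m$ and $(\Delta+1)m$ workers. To do this, root the tree and repeatedly cut off a minimal subtree with at least $m$ workers. Then attach any remainder to an adjacent piece. Apply this to the whole tree with $m=m_{p^2}$, then inside each piece with $m=m_{p^2-1}$, and so on. The resulting partitions satisfy (a).

Contracting the pieces at level $j$ gives a tree with at most $M/m_j$ vertices. The size-weighted average number of boundary links is therefore at most $2(\Delta+1)$. Removing the server from its piece adds at most $\Delta$. Thus (b) holds with $\beta=2b(3\Delta+2)\ln2$, and Proposition 5 gives the result. □

*Proof of Corollary 2.* Let $\hat s\in\{\pm1\}^d$ be the server's answer. Each coordinate of $S$ has second moment $M$ and, by Khintchine's inequality, mean absolute value at least $\sqrt{M/2}$. Cauchy–Schwarz on the incorrect coordinates gives

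$$\mathbb E\langle\hat s,S\rangle\ge\big(2^{-1/2}-2\cdot10^{-1/2}\big)d\sqrt M\ge0.07\,d\sqrt M.$$

Since $\|\hat s\|^2=d$, we get $\mathcal E\ge0.07^2$. Now apply Theorem 1. □

Theorem 3 and Corollary 4 are proved in Appendix C.

## III. Illustrative Examples

*1) Majority of Majorities:* Put $M=3^h$ uniform votes at the leaves of a ternary tree and take a majority at each relay. Each vote has correlation $2^{-h}$ with the output, so

$$\mathcal E=M4^{-h}=M^{-\log_3(4/3)}\approx M^{-0.26}.$$

Iterating MH-signSGD therefore loses a power of $M$. At the same rate, Algorithm 1 loses only a factor of order $\log\log M$.

*2) Adaptive Polling:* Let a relay have $k$ children, each holding a uniform sign, and put $m=\lfloor\sqrt{k/\ln k}\rfloor$. The relay polls them until the running sum reaches $\pm m$ or no child remains. It forwards that sum, which equals its posterior mean of the full tally.

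The walk's expected exit time is $m^2$, so the message is $\pm m$ with probability at least $1-1/\ln k$. Its entropy is $O(1)$, and forwarding it loses nothing. A nonadaptive sum of signs with the same variance has entropy $\Theta(\log k)$. Thus feedback can defeat the normal approximation at an individual tier. Our proof shows that it cannot do so at every tier.

## IV. Conclusion

The best speedup of a bounded-degree hierarchy at rate $b$ is $\Theta(M\min\{1,b/\log\log M\})$. Feedback and joint coding of coordinates improve on one-pass rounding over a binary tree by at most a constant factor. The result is asymptotic in $M$, and we have not optimized its constants. Removing Assumption 4 and finding the sharp leading constant remain open.

## Appendix A: Normal Approximation Lemmas

The symbols $Z,Z',Z_s$ denote standard Gaussian vectors. All spaces are standard Borel. When an optimizer depends on a random parameter, we use a measurable selection defined almost surely.

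**Lemma 6.** *Let $X$ be centered and $a$-sub-Gaussian. Let $U$ be any random variable, and let $P$ be an orthogonal projection determined by $U$. Then*

$$\mathbb E\|\mathbb E[X|U]\|^2\le2aI(X;U),\qquad \mathbb E\|PX\|^2\le4aI(X;U)+2a\,\mathbb E\operatorname{rank}P.$$

*Proof.* The Donsker–Varadhan inequality gives $\mathbb E\phi(X,U)\le I(X;U)$ whenever $\mathbb Ee^{\phi(X,u)}\le1$ for each fixed $u$. For the first claim, take $\phi=\langle\theta,X\rangle-a\|\theta\|^2/2$ with $\theta=\mathbb E[X|U=u]/a$. For the second, take $\phi=\|PX\|^2/(4a)-\frac12\operatorname{rank}P$. This is admissible because, for fixed $P$,

$$\mathbb Ee^{\|PX\|^2/(4a)}=\mathbb Ee^{\langle PZ,X\rangle/\sqrt{2a}}\le\mathbb Ee^{\|PZ\|^2/4}=2^{\operatorname{rank}P/2}.\qquad\square$$

The next lemma supplies the hints. It uses the classical optimality condition for rate-distortion functions and mixture likelihoods [13]. Decomposing a measure into regular parts at a small information cost is in the spirit of [14].

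**Lemma 7.** *For every square-integrable $X$ and every $a>0$, there is a randomized function $U$ of $X$ such that $X$ is $a$-sub-Gaussian given $U$, and*

$$2aI(X;U)\le\mathbb E\|\mathbb E[X|U]-\mathbb EX\|^2.$$

*Proof.* Put $k(x,u)=e^{-\|x-u\|^2/(2a)}$ and $k(x,\infty)=0$. For a probability measure $\rho$ on the compact space $\mathbb R^d\cup\{\infty\}$, let

$$g_\rho(x)=\int k(x,u)\rho(du),\qquad F(\rho)=\mathbb E\ln g_\rho(X).$$

Fatou's lemma shows that $F$ is upper semicontinuous, so it has a maximizer $\rho$. Comparison with a point mass gives $F(\rho)\ge-\mathbb E\|X-\mathbb EX\|^2/(2a)$. The maximizer has no mass at infinity, since renormalizing would increase $F$.

Differentiating toward a point mass at $u$, using monotone convergence, gives

$$\psi(u):=\mathbb E\big[k(X,u)/g_\rho(X)\big]\le1\quad\text{for all }u.$$

As $\int\psi\,d\rho=1$, equality holds $\rho$-almost everywhere. Given $X$, draw $U$ from $k(X,u)\rho(du)/g_\rho(X)$. Its marginal law is then $\rho$. The inequality $\psi(u+a\theta)\le1$ becomes

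$$\mathbb E[e^{\langle\theta,X-u\rangle}\mid U=u]\le e^{a\|\theta\|^2/2}.$$

This proves sub-Gaussianity and forces $\mathbb E[X|U]=U$. Finally,

$$2aI(X;U)=-\mathbb E\|X-U\|^2-2aF(\rho)\le\mathbb E\|U-\mathbb EX\|^2.\qquad\square$$

Define the Zolotarev distance $\zeta(X,Y)=\sup|\mathbb E\phi(X)-\mathbb E\phi(Y)|$, where the supremum is over all $\phi$ with $1$-Lipschitz gradient. In the next lemma, the main error term is proportional to the variance of $X$. This allows us to sum it over many messages.

**Lemma 8.** *Let $X$ be centered and $a$-sub-Gaussian with covariance $\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$. Fix $\varepsilon\in(0,1)$ and $\lambda\ge1$. Let $W\sim\mathcal N(0,t\mathbf I)$ be independent of both, where $t=a\lambda/\varepsilon^3+a/\varepsilon$. Then*

$$\zeta(X+W,G+W)\le10\varepsilon\operatorname{Tr}\Sigma+8ad\,e^{-\lambda/5}.$$

*Proof.* Fix an admissible $\phi$. Put $\tau=a/\varepsilon$ and $t_0=t-\tau$, and define

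$$\Gamma(x)=\mathbb E\nabla^2\phi(x+\sqrt{t_0}Z),\qquad\bar\Gamma(x)=\mathbb E\Gamma(x+\sqrt\tau Z).$$

Both have operator norm at most one. Gaussian integration by parts gives

$$\bar\Gamma(x)=t^{-1/2}\mathbb E[\nabla\phi(x+\sqrt tZ)Z^\top],\qquad\partial_l\Gamma(x)=t_0^{-1/2}\mathbb E[\nabla^2\phi(x+\sqrt{t_0}Z)\,[Z]_l].$$

By Bessel's inequality,

$$\|\bar\Gamma(x)-\bar\Gamma(0)\|_F^2\le\|x\|^2/t,\qquad\sum_l(\partial_l\Gamma)^2\preceq\mathbf I/t_0.\tag{2}$$

Set $Y_s=sX+\sqrt\tau Z$ and $B_s=\Gamma(Y_s)-\bar\Gamma(0)$. Taylor's formula gives

$$\mathbb E\phi(X+W)-\mathbb E\phi(W)-\tfrac12\operatorname{Tr}(\bar\Gamma(0)\Sigma)=\int_0^1(1-s)\,\mathbb E[X^\top B_sX]\,ds.\tag{3}$$

We show that $B_s$ has few large eigenvalues. Write $B_s=B'+B''$, where $B'=\bar\Gamma(sX)-\bar\Gamma(0)$ and $B''=\Gamma(Y_s)-\bar\Gamma(sX)$. By (2), at most $\|X\|^2/(\varepsilon^2t)$ eigenvalues of $B'$ exceed $\varepsilon$ in modulus.

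For $B''$ we use two standard inequalities. Pisier's inequality [15] states that, for convex $\Phi$ and smooth Lipschitz vector-valued $F$,

$$\mathbb E\Phi(F(Z)-\mathbb EF(Z))\le\mathbb E\Phi\Big(\frac\pi2\sum_l[Z']_l\,\partial_lF(Z)\Big).$$

For fixed symmetric $d\times d$ matrices $A_l$, we have $\mathbb E\operatorname{Tr}e^{\sum_l[Z']_lA_l}\le d\,e^{\|\sum_lA_l^2\|/2}$ [16]. Apply these given $X$. Since $\tau/t_0=\varepsilon^2/\lambda$, (2) yields

$$\mathbb E\operatorname{Tr}\cosh(\vartheta B'')\le d\exp\big(\pi^2\vartheta^2\varepsilon^2/(8\lambda)\big).$$

Take $\vartheta=4\lambda/(\pi^2\varepsilon)$. The expected number of eigenvalues of $B''$ exceeding $\varepsilon$ in modulus is then at most $2de^{-2\lambda/\pi^2}\le2de^{-\lambda/5}$.

Let $P$ project onto the eigenvectors of $B_s$ whose eigenvalues exceed $2\varepsilon$ in modulus. It is a function of $Y_s$. Weyl's inequality for singular values gives

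$$\mathbb E\operatorname{rank}P\le\frac{\operatorname{Tr}\Sigma}{\varepsilon^2t}+2de^{-\lambda/5}.$$

Also, $I(X;Y_s)\le\operatorname{Tr}\Sigma/(2\tau)$. Lemma 6 therefore gives $\mathbb E\|PX\|^2\le4\varepsilon\operatorname{Tr}\Sigma+4ade^{-\lambda/5}$.

Since $|X^\top B_sX|\le2\varepsilon\|X\|^2+2\|PX\|^2$, the quantity in (3) has modulus at most $5\varepsilon\operatorname{Tr}\Sigma+4ade^{-\lambda/5}$. The same bound holds for $G$, which is also $a$-sub-Gaussian with covariance $\Sigma$. Subtracting proves the lemma. □

To combine these one-step estimates, we use a duality theorem of Bołbotowski and Bouchitté [17, Theorem 2.3]. *If $X$ and $Y$ are square-integrable with equal means, there is a triple $(x,y,z)$ with $x\sim X$, $y\sim Y$ and*

$$\mathbb E[z|x]=x,\quad\mathbb E[z|y]=y,\quad\mathbb E\|z-x\|^2+\mathbb E\|z-y\|^2=2\zeta(X,Y).\tag{4}$$

The forward and backward orthogonality in the next proof is reminiscent of [18].

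**Lemma 9.** *Let $\xi_1,\dots,\xi_N$ be random variables, and fix disjoint sets of indices, called groups. For $s$ in a group $v$, let $D_s$ be a function of $\xi_{\le s}$. Suppose that, given $\xi_{<s}$, it is centered and $a_v$-sub-Gaussian with covariance $\Sigma_s$.*

*For any $\varepsilon\in(0,1)$, the sequence $\xi$ can be realized together with vectors $Z_s$, both adapted to a filtration $(\mathcal F_s)$, such that $Z_s$ is standard Gaussian and independent of $\mathcal F_{s-1}$, and every group satisfies*

$$\mathbb E\Big\|\sum_{s\in v}(D_s-\Sigma_s^{1/2}Z_s)\Big\|^2\le C\varepsilon\sum_{s\in v}\mathbb E\operatorname{Tr}\Sigma_s+Ca_vd\,\varepsilon^{-3}\ln(3N).$$

*Proof.* Set $\lambda=5\ln(3N)$, and let $t_v$ be the value of $t$ in Lemma 8 with $a=a_v$. We keep one vector $W_v$ for each group and maintain the following invariant: given the $\xi$'s drawn so far, the $W_v$ are independent with laws $\mathcal N(0,t_v\mathbf I)$.

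At an index outside all groups, draw $\xi_s$ from its conditional law and draw an independent $Z_s$. At an index $s\in v$, condition on $\xi_{<s}$ and take the coupling (4) between the laws of $D_s+W$ and $\mathcal N(0,\Sigma_s+t_v\mathbf I)$. Here $W$ is an independent $\mathcal N(0,t_v\mathbf I)$ vector. Let $\zeta_s$ be the distance between these laws. Using fresh coins:

1. Draw $Z_s$ and put $y_s=W_v+\Sigma_s^{1/2}Z_s$.
2. Draw $(z_s,x_s)$ from the coupling, conditionally on $y=y_s$.
3. Draw $\xi_s$ from its conditional law given $D_s+W=x_s$, and replace $W_v$ by $x_s-D_s$.

Given $\xi_{<s}$, the triple $(x_s,y_s,z_s)$ has the law in (4) and is independent of the other groups' vectors. Hence $\xi_s$ has the correct conditional law, and the invariant persists. Let $\mathcal F_s$ contain everything drawn through index $s$. Telescoping gives

$$\sum_{s\in v}(\Sigma_s^{1/2}Z_s-D_s)=\sum_{s\in v}(z_s-x_s)-\sum_{s\in v}(z_s-y_s)+W_v^{\rm final}-W_v^{\rm initial}.$$

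The vectors $z_s-y_s$ are martingale differences, so they are orthogonal in $L^2$.

The vectors $z_s-x_s$ are orthogonal as well. Every later difference is a function of $\xi_{<s}$, $x_s$, the other groups' current vectors, and later coins. Given all of these, $z_s-x_s$ has mean zero by (4).

The left side therefore has $L^2$ norm at most $2(\sum_{s\in v}\mathbb E\zeta_s)^{1/2}+2\sqrt{t_vd}$. Lemma 8 and $Ne^{-\lambda/5}\le1$ finish the proof. □

Finally, we compare a conditionally Gaussian martingale with a Gaussian vector through its quadratic variation, as in [10]. Here only the *total* variation needs to be close to a given matrix.

**Lemma 10.** *Let $Z_s$ be adapted, standard Gaussian and independent of $\mathcal F_{s-1}$. Let $L_s$ be $\mathcal F_{s-1}$-measurable with $L_sL_s^\top\preceq\delta\mathbf I$, and put $A=\sum_{s\le N}L_sL_s^\top$. Let $Q\succeq0$ be $\mathcal F_0$-measurable.*

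*(i) There are predictable orthogonal projections $P_s$ such that*

$$\sum_sP_sL_sL_s^\top P_s\preceq Q+\delta\mathbf I,\qquad\rho:=\sum_s\|(\mathbf I-P_s)L_s\|_F^2\le\operatorname{Tr}(A-Q)_+.$$

*(ii) After adjoining an independent Gaussian, there is a vector $G$ with conditional law $\mathcal N(0,Q+\delta\mathbf I)$ given $\mathcal F_0$ such that*

$$\mathbb E\Big\|\sum_sL_sZ_s-G\Big\|^2\le\mathbb E\|A-Q\|_*+\delta d.$$

*Proof.* Put $R_0=Q+\delta\mathbf I$. Let $P_s$ project onto the eigenvectors of $R_{s-1}$ with eigenvalue at least $\delta$, and set $R_s=R_{s-1}-P_sL_sL_s^\top P_s$. Then $R_s\succeq0$, which proves the first inequality. The update leaves $R_{s-1}$ unchanged on $\ker P_s$, so these kernels increase with $s$. Also, $P_1=\mathbf I$.

Choose an orthonormal basis $(e_l)$ of $\ker P_N$ with $e_l\in\operatorname{ran}P_{s_l}\cap\ker P_{s_l+1}$. Write $A_s$ for the partial sums of $A$. Then

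$$\delta>e_l^\top R_{s_l}e_l=e_l^\top(Q+\delta\mathbf I-A_{s_l})e_l.$$

Consequently,

$$\rho=\sum_le_l^\top(A-A_{s_l})e_l\le\sum_le_l^\top(A-Q)e_l\le\operatorname{Tr}(A-Q)_+.$$

For (ii), put $G=\sum_sP_sL_sZ_s+R_N^{1/2}Z'$. For each $\theta$, the process

$$\exp\Big(\mathrm i\Big\langle\theta,\sum_{s'\le s}P_{s'}L_{s'}Z_{s'}\Big\rangle-\tfrac12\theta^\top R_s\theta\Big)$$

is a bounded martingale, which identifies the conditional law of $G$. By orthogonality, the mean squared error equals

$$\mathbb E[\rho+\operatorname{Tr}R_N]=\mathbb E[2\rho+\operatorname{Tr}(Q-A)]+\delta d\le\mathbb E\|A-Q\|_*+\delta d.\qquad\square$$

## Appendix B: Proof for Proposition 5

We may assume $\beta\le p$, since $\mathcal E\le1$. All conditional laws, entropies and informations below are also conditioned on the shared randomness. Unconditional expectations average over it.

We use the standard rectangle property of protocols. Fix a partition, and regard the server as one additional cell. Given all inter-cell messages so far, the private data of the cells are independent. The conditional law for a cell depends only on the messages it has sent and received, and changes only when it sends. This follows by induction, since conditioning a product measure on a function of one factor preserves the product form. The same statement holds if a sending cell also announces a function of its data and its own history.

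**Step 1: Hints.** Fix $u\in\mathcal P_j$. After each message leaving $u$, apply Lemma 7 with $a=p^jn_u$ to the conditional law of $S_u$ given the cell's boundary messages and earlier hints. Generate the new hint from $S_u$ with fresh coins, which we include in the cell's private data. The protocol itself ignores the hints.

The resulting posterior of $S_u$ is $p^jn_u$-sub-Gaussian initially and after each message–hint pair. Let $U_u$ list all hints of $u$. Then

$$I(S_u;U_u\mid\Pi_u)\le\frac{d}{2p^j}.\tag{5}$$

To see this, use the chain rule over hints. Given $S_u$ and the history at its creation, a hint is independent of $\Pi_u$. Its term in the chain rule is therefore at most its information about $S_u$ at creation. Lemma 7 bounds this by the mean squared change in the posterior mean, divided by $2p^jn_u$. These changes are orthogonal martingale increments, so their second moments sum to at most $n_ud$.

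Define

$$V_u=\mathbb E[S_u\mid\Pi_u,U_u],\qquad r_j=\frac1{Md}\sum_{u\in\mathcal P_j}\mathbb E\|V_u\|^2\in[0,1].$$

Let $\mathcal G_j$ contain all inter-cell messages and hints at level $j$. For any union $v$ of level-$j$ cells, conditional independence gives

$$\mathbb E[S_v|\mathcal G_j]=\sum_{w\subseteq v}V_w,\qquad\mathbb E\Big\|\sum_{w\subseteq v}V_w\Big\|^2=\sum_{w\subseteq v}\mathbb E\|V_w\|^2.$$

The second identity holds because both the prior variances and the posterior variances add. All the server's messages belong to $\mathcal G_j$, and its private data are conditionally independent of $S$. Hence $\mathcal E\le r_j$ for every $j$.

**Step 2: Levels with little loss.** Let $i>j$ and $v\in\mathcal P_i$. Put $\widetilde V_v=\mathbb E[S_v|\mathcal G_j]$ and $V_v^*=\mathbb E[S_v|\mathcal G_j,U_v]$.

Given $\mathcal G_j$, the vector $S_v$ is $p^jn_v$-sub-Gaussian. Moreover, $U_v$ is independent of $\mathcal G_j$ given $(S_v,\Pi_v)$, so $I(S_v;U_v|\mathcal G_j)\le I(S_v;U_v|\Pi_v)$. Lemma 6 and (5) give

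$$\mathbb E\|V_v^*-\widetilde V_v\|^2\le n_vd/p.$$

Both $\widetilde V_v$ and $V_v$ are conditional expectations of $V_v^*$. Thus

$$0\le\mathbb E\|V_v^*-V_v\|^2\le\mathbb E\|\widetilde V_v\|^2-\mathbb E\|V_v\|^2+n_vd/p.$$

Summing over $v$ shows that $r_i\le r_j+1/p$ and

$$\frac1{Md}\sum_{v\in\mathcal P_i}\mathbb E\|V_v-\widetilde V_v\|^2\le2(r_j-r_i)+\frac4p.$$

By telescoping, some $j\in\{0,p,\dots,p^2-p\}$ has $r_j-r_{j+p}\le1/p$. Fix this $j$. For $j<i<j+p$, we have $r_{j+p}\le r_i+1/p$, and therefore

$$\frac1{Md}\sum_{v\in\mathcal P_i}\mathbb E\|V_v-\widetilde V_v\|^2\le\frac8p.\tag{6}$$

Put $\kappa=p^j$ and $\delta=\kappa/\Lambda$. Then $1/\Lambda\le\delta\le p^{-12}/\ln(3N)$.

**Step 3: Accumulated covariances.** Let $\xi_s$ be the $s$th inter-cell message at level $j$, together with its hint. If its sender is $w\in\mathcal P_j$, let $D_s$ be the resulting change in the posterior mean of $S_w$. By Jensen's inequality, $D_s$ is centered and $\kappa n_w$-sub-Gaussian given $\xi_{<s}$. Let $\Sigma_s$ be its conditional covariance.

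Let $A_w$ be the sum of $\Sigma_s$ over the messages sent by $w$, and let $C_w$ be the final posterior covariance of $S_w$. For a cell $u$ at a higher level, put

$$\bar A_u=\frac1{n_u}\sum_{w\subseteq u}A_w.$$

We have $\mathbb E\operatorname{Tr}A_w=\mathbb E\|V_w\|^2\le n_wd$.

At any time, the conditional expectation of the remaining terms of $A_w$ is at most the current posterior covariance, hence at most $\kappa n_w\mathbf I$. Summing over the messages of $w$ gives

$$\mathbb E\operatorname{Tr}A_w^2\le2\sum_s\mathbb E\operatorname{Tr}\Big(\Sigma_s\sum_{s'\ge s}\Sigma_{s'}\Big)\le2\kappa n_w^2d.$$

Similarly, $\mathbb E\operatorname{Tr}C_w^2\le\kappa n_w^2d$.

By the law of total covariance, the partial sum of $A_w$ plus the current posterior covariance is a martingale. It starts at $\operatorname{Cov}S_w\preceq n_w\mathbf I$ and ends at $A_w+C_w$. For distinct cells these martingales move at different steps, so their increments are orthogonal. Consequently, $\bar A_u\preceq\mathbf I+E_u$ for a centered matrix $E_u$ with

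$$\mathbb E\|E_u\|_F^2\le\frac{6\kappa d}{n_u^2}\sum_{w\subseteq u}n_w^2\le6\delta d.$$

For every cell above level $j$, this implies

$$\mathbb E\|\bar A_u\|_F^2\le2d,\qquad\mathbb E\operatorname{Tr}(\bar A_u-\mathbf I)_+\le d/p.\tag{7}$$

**Step 4: One sibling predicts the covariance.** Define

$$q_i=\sum_{v\in\mathcal P_i}\frac{n_v}{M}\mathbb E\|\bar A_v\|_F^2.$$

A parent's matrix is the size-weighted average of its children's matrices. Thus $q_i-q_{i+1}$ is the weighted mean squared distance from a child to its parent. By (7), some $i$ with $j<i<j+p$ has $q_i-q_{i+1}\le3d/p$. Fix this $i$.

From now on, $\operatorname{avg}$ averages over $v\in\mathcal P_i$ with weights $n_v/M$, and $u\in\mathcal P_{i+1}$ denotes the parent of $v$.

For each $u$, independently choose a child $v'$ with probability $n_{v'}/n_u$. Add these choices to the shared randomness, and put

$$T_u=\Pi_{v'},\qquad Q_u=\mathbb E[\bar A_{v'}\mid\Pi_{v'}].$$

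The matrix $\bar A_v$ is determined by $\Pi_v$ and the data inside $v$, including its subcells' hint coins. For $v\ne v'$, the rectangle property at level $i$ and Jensen's inequality therefore give

$$\mathbb E\|\bar A_v-Q_u\|_F^2\le\mathbb E\|\bar A_v-\bar A_{v'}\|_F^2.$$

The right side averages to $2(q_i-q_{i+1})$. The event $v=v'$ has probability at most $1/\Lambda$, and in that case the left side is at most $2d$. Hence

$$\operatorname{avg}\mathbb E\|\bar A_v-Q_u\|_*\le\sqrt d\,\big(\operatorname{avg}\mathbb E\|\bar A_v-Q_u\|_F^2\big)^{1/2}\le Cd/\sqrt p.\tag{8}$$

Condition (b), the definition of $Q_u$, and Jensen's inequality applied to (7) also give

$$\operatorname{avg}H(T_u)\le\beta d,\quad\operatorname{avg}\mathbb E\operatorname{Tr}Q_u=r_jd,\quad\mathbb E\operatorname{Tr}(Q_u-\mathbf I)_+\le d/p.\tag{9}$$

**Step 5: The estimates are conditionally almost Gaussian.** Group the steps $s$ by the level-$i$ cell containing their sender. Then $\widetilde V_v=\sum_{s\in v}D_s$, and each increment in this group is conditionally $\delta n_v$-sub-Gaussian.

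Apply Lemma 9 with $\varepsilon=1/p$. Join its auxiliary variables to the original probability space so that they are conditionally independent of all original variables given $\xi$. Put $L_s=(\Sigma_s/n_v)^{1/2}$ for $s\in v$. Together with (6), the lemma gives

$$\operatorname{avg}\mathbb E\Big\|\frac{V_v}{\sqrt{n_v}}-\sum_{s\in v}L_sZ_s\Big\|^2\le Cd/p.\tag{10}$$

Next apply Lemma 10(i) to each group with $Q=\mathbf I$. Write $L'_s=P_sL_s$ and $A'_v=\sum_{s\in v}L'_sL_s'^\top$, so that $A'_v\preceq2\mathbf I$. By (7),

$$\mathbb E\Big\|\sum_{s\in v}(L_s-L'_s)Z_s\Big\|^2=\mathbb E\rho\le\frac dp,\qquad\mathbb E\|A'_v-\bar A_v\|_*\le2\,\mathbb E\sqrt{\rho\operatorname{Tr}\bar A_v}\le\frac{2d}{\sqrt p}.\tag{11}$$

We now reveal $T_u$ in advance. The numbers $I_s=I(T_u;Z_s\mid\mathcal F_{s-1})$ sum to at most $H(T_u)$ by the chain rule. Talagrand's inequality [19] states that $W_2^2(\mu,\gamma)\le2\operatorname{KL}(\mu\|\gamma)$, where $\gamma$ is standard Gaussian measure and $W_2$ is the quadratic transport distance.

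Apply the optimal transport map to $Z_s$, conditionally on $(\mathcal F_{s-1},T_u)$. This gives a standard Gaussian $\widetilde Z_s$, independent of $(\mathcal F_{s-1},T_u)$, with $\mathbb E\|Z_s-\widetilde Z_s\|^2\le2I_s$. Pointwise,

$$\Big\|\sum_{s\in v}L'_s(Z_s-\widetilde Z_s)\Big\|^2\le\|A'_v\|\sum_{s\in v}\|Z_s-\widetilde Z_s\|^2.$$

The children of $u$ use disjoint steps, and each has weight $n_v/n_u\le1/\Lambda$. Therefore

$$\operatorname{avg}\mathbb E\Big\|\sum_{s\in v}L'_s(Z_s-\widetilde Z_s)\Big\|^2\le\frac4\Lambda\operatorname{avg}H(T_u)\le d/p.\tag{12}$$

Finally, apply Lemma 10(ii) to $\sum_{s\in v}L'_s\widetilde Z_s$, with filtration $\mathcal F_s\vee\sigma(T_u)$ and $Q=Q_u$. It yields a vector $G_v$ with conditional law $\mathcal N(0,Q_u+\delta\mathbf I)$ given $T_u$. Combining its error bound with (8) and (10)–(12), we obtain

$$\operatorname{avg}e_v\le Cd/\sqrt p,\qquad\text{where }e_v=\mathbb E\|V_v/\sqrt{n_v}-G_v\|^2.\tag{13}$$

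**Step 6: The cost of describing a Gaussian.** The estimate $V_v$ is a function of $(\Pi_v,U_v)$. Given $(S_v,\Pi_v)$, the hints $U_v$ are independent of $(G_v,T_u)$. By (5),

$$I(G_v;V_v\mid T_u)\le H(\Pi_v)+d/p.\tag{14}$$

Condition on $T_u$, and project onto the eigenvectors of $Q_u$ whose eigenvalues exceed $p^{-1/8}$. Let $k_u$ be their number. The projection of $G_v$ has differential entropy at least $\frac{k_u}2\ln(2\pi e\,p^{-1/8})$.

Its entropy given $V_v$ is at most its cross-entropy against a Gaussian centered at the projection of $V_v/\sqrt{n_v}$, with covariance $p^{-1/4}\mathbf I$. Subtracting and averaging over $T_u$ gives

$$I(G_v;V_v\mid T_u)\ge\frac{\ln p}{16}\,\mathbb Ek_u-\frac{p^{1/4}}2e_v.$$

With (13), (14) and condition (b), this yields

$$\operatorname{avg}\mathbb Ek_u\le\frac{16\beta d}{\ln p}+Cdp^{-1/4}.$$

Since $\operatorname{Tr}Q_u\le k_u+dp^{-1/8}+\operatorname{Tr}(Q_u-\mathbf I)_+$, (9) now gives

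$$\mathcal E\le r_j\le\frac{16\beta}{\ln p}+Cp^{-1/8}.\qquad\square$$

## Appendix C: Proofs for Theorem 3 and Corollary 4

*Proof of Theorem 3.* Since $\nu\le\max\{2\|y\|,\sigma/\sqrt M\}$, the rounding satisfies

$$\mathbb E\mathcal Q(y)=y,\qquad\mathbb E\|\mathcal Q(y)-y\|^2\le\frac{\nu^2}{4h}\le\frac{\|y\|^2+\sigma^2/M}{h}.$$

Condition on $\Omega$. Let $g_\Omega$ be the restriction of $g$, and let $\sigma_\Omega^2$ be the workers' average variance on $\Omega$. Let $e_\ell$ be the average output variance at height $\ell$, and set $e_{-1}=2\sigma_\Omega^2$. Independence of the subtrees gives

$$e_\ell\le\Big(1+\frac1h\Big)\frac{e_{\ell-1}}2+\frac{\|g_\Omega\|^2+\sigma^2/M}{h}.$$

It follows that

$$e_h\le\frac{4\sigma_\Omega^2}{M}+\frac4h\Big(\|g_\Omega\|^2+\frac{\sigma^2}M\Big).$$

Now average over $\Omega$, using $\mathbb E\|g_\Omega\|^2=(r/d)\|g\|^2$ and $\mathbb E\sigma_\Omega^2\le(r/d)\sigma^2$. Since $d/r\le C/\alpha\le Ch$, rescaling proves (1).

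The integers in one message have squares summing to at most $2r(h+1)$. By concavity of the logarithm, their codes use at most $Cr\ln(2h)$ bits. The variance recursion, applied within each subtree, also gives $\mathbb E\|y\|^2\le C(G_0^2+\sigma^2)$ at every node. Encoding $m$ thus takes at most $C\ln(M+G_0/\sigma)$ bits on average. With the stated choices of $r$ and $d$, the total is at most $bd$. Each link carries one such message in each direction, so the rate is $b$.

For centered inputs with identity covariance, take $g=0$ and $\sigma^2=d$. Then $\mathbb E[\hat g\mid X_1,\dots,X_M]=S/M$, so $\mathbb E\langle\hat g,S\rangle=d$. Cauchy–Schwarz and (1) give $Md\,\mathcal E\ge d^2/\mathbb E\|\hat g\|^2\ge c\alpha Md$. □

*Proof of Corollary 4.* A stochastic gradient at any point is equivalent to a sample $\theta+\sigma Z/\sqrt d$. In each window, let $X_m$ be $J^{-1/2}$ times the sum of worker $m$'s standardized noise vectors. The score of all samples in that window is $\sqrt{dJ}\,S/\sigma$.

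The score of the server's observations is the conditional expectation of the full score. Because private states are erased, later windows depend on a window's samples only through the server's memory. The contributions of the windows to the server's score are therefore martingale differences.

Apply Theorem 1 to each window, conditionally on the past, with rate $bJ$. The server's total Fisher information $\mathcal I(\theta)$ satisfies

$$\operatorname{Tr}\mathcal I(\theta)\le\frac{MKd^2}{\sigma^2}\cdot\frac{C\Delta bJ}{\ln\ln M}.$$

The van Trees inequality [20] bounds the Bayes squared error below by $d^2/(\mathbb E\operatorname{Tr}\mathcal I(\theta)+\operatorname{Tr}\mathcal I_0)$, where $\mathcal I_0$ is the Fisher information of the prior. Choose the prior density proportional to $\prod_l\cos^2(\pi\sqrt d\,\theta_l/2)$ on $[-d^{-1/2},d^{-1/2}]^d$. It has $\operatorname{Tr}\mathcal I_0=\pi^2d^2$, which proves the lower bound.

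For the upper bound, start in the unit ball, where $\|\nabla f_\theta\|\le2$. Let $A=C/\alpha\ge1$ be the factor in (1), and take $\eta_k=2/(k+2A)$. Since projection is nonexpansive and $A\eta_k\le1$, the errors $a_k=\mathbb E\|x_k-\theta\|^2$ satisfy

$$a_{k+1}\le(1-\eta_k)a_k+A\eta_k^2\sigma^2/M.$$

Multiplying by $(k+2A)(k+2A-1)$ and telescoping gives

$$a_K\le\frac{4A^2a_0}{K^2}+\frac{4A\sigma^2}{MK},$$

which proves the claim. □
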